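# Local Step-Size Adaptivity Gives the No-U-Turn Sampler the Optimal Spectral Gap on Neal's Funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neal's funnel is the standard test for samplers that adapt the leapfrog step size locally, but the evidence that adaptation cures it is numerical. We prove that a step-size-adaptive no-U-turn sampler (NUTS), built by Gibbs self-tuning, has relaxation time of order $d\sigma^2$ on the funnel. Here $d$ is the number of latent variables and $\sigma$ is the standard deviation of their log-variance. No choice of step sizes and path lengths improves this order. The mean cost of a transition is finite, and its exponent in $\sigma^2$ can be brought arbitrarily close to a lower bound for all stable, energy-controlled leapfrog samplers. Two features are indispensable. With a fixed step size the spectral gap is zero, and with U-turn checks on the fine time grid instead of a coarse one it is exponentially small in $d$. A positive gap persists when a strongly log-concave likelihood is added.

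## 1 Introduction

Hamiltonian Monte Carlo (HMC) explores a distribution along leapfrog trajectories, and the no-U-turn sampler (NUTS) sets the length of each trajectory by doubling it until it turns back [12]. The step size, however, is the same everywhere. This is a serious defect in hierarchical models, where the scale of the latent variables is itself unknown [2]. Neal's funnel [17] isolates the difficulty. Its neck is arbitrarily stiff, so every step size is unstable somewhere, while its mouth is arbitrarily wide.

Bou-Rabee, Carpenter, Kleppe and Marsden [4] used Gibbs self-tuning (GIST) [5] to refine the step size of each NUTS orbit, keeping a fixed coarse time grid for the U-turn checks. They proved reversibility and showed by simulation that their sampler enters the neck. Delayed rejection [15] and the later within-orbit methods [3, 19] rest on the same two kinds of evidence. It has remained open whether local adaptation restores geometric convergence on the funnel, at what rate, and at what price.

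The existing convergence theory of NUTS does not reach this question. Geometric ergodicity is known under Lipschitz-gradient and tail conditions, and it fails for tails that are too light or too heavy [7, 8]; see [13] for HMC. Quantitative bounds cover Gaussian [6, 8, 18] and smooth strongly log-concave targets [1]. The funnel is not log-concave, its curvature is unbounded, and its latent variables have no exponential moments.

This paper answers the question for a GIST sampler with the coarse and fine grids of [4]. We determine its spectral gap up to a constant, uniformly in the dimension and over a class of priors that includes the log-normal and the half-Cauchy. We also prove lower bounds on relaxation time and cost that allow arbitrary step-size adaptation. Finally, the coarse grid of [4] turns out to be essential: removing it makes the sampler exponentially slower in the dimension.

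The proof avoids comparing long numerical trajectories with the exact flow. The Dirichlet form of the sampler is a variance along the orbit, so it controls every piece of that orbit. Short pieces mix the fast variable and bring the chain to a curve along the floor of the funnel. Long pieces travel along this curve, confined by energy and angular momentum. A one-dimensional Hardy inequality then gives the rate.

Section 2 defines the sampler. Section 3 states the results for the funnel, and Section 4 the result for posteriors. The proofs are in Appendices A–C.

## 2 Step-size-adaptive NUTS as a GIST sampler

Let $\mu\propto e^{-U}$ be a distribution on $\mathbb R^{d+1}$. Write $z=(\theta,\rho)$, $H(z)=U(\theta)+|\rho|^2/2$ and $\hat\mu\propto e^{-H}$. The leapfrog map $\Phi_\tau$ consists of a kick $\rho\mapsto\rho-\frac\tau2\nabla U(\theta)$, a drift $\theta\mapsto\theta+\tau\rho$, and a second kick. It preserves volume.

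### 2.1 Step-size selection

Fix a coarse step $h\in[d^{-1/2},1]$ and an exponent $\gamma\in(0,1]$. With $\|\cdot\|$ the operator norm, define the local stiffness and the target step size by
$$
A(\theta)=\big(d+|\nabla U(\theta)|^2+\|\nabla^2U(\theta)\|\big)^{1/2},\qquad
\delta(\theta)=\frac1{d^2A(\theta)^{1+\gamma}(1+|\theta|)^\gamma}.
$$
Let $\delta_k=2^{-k}h$ and $\tilde k(\theta)=\min\{k:\delta_k\le\delta(\theta)\}$. The level $k$ is a tuning parameter with conditional law
$$
\kappa(k\mid\theta)=\tfrac34\,4^{-(k-\tilde k(\theta))},\qquad k\ge\tilde k(\theta).
$$

### 2.2 Orbit and index selection

Given $z$ and $k$, put $z_j=(\theta_j,\rho_j)=\Phi_{\delta_k}^j(z)$. An integer interval $I=[a:b]$ has *duration* $\delta_k|I|$. It has a *U-turn* if $\rho_a\cdot(\theta_b-\theta_a)<0$ or $\rho_b\cdot(\theta_b-\theta_a)<0$. We call $I$

- *valid* if $\max_IH(z_j)-\min_IH(z_j)\le1$ and $\delta_k\le\min_I\delta(\theta_j)$;
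- *terminal* if its duration is at least $1+\min_I|\theta_j|$, or if its duration is at least $h$ and it has a U-turn.

> **Algorithm 1** (one transition from $\theta$).
> 1. Draw $\rho\sim\mathrm{normal}(0,\mathrm{Id})$ and $k\sim\kappa(\cdot\mid\theta)$. Set $I=\{0\}$.
> 2. While $I$ is not terminal, let $I'$ be the adjacent interval of equal length, on a side chosen by a fair bit. Exit the loop if $I\cup I'$ is not valid, or if $I'$ or an interval obtained from it by repeated halving is terminal. Otherwise replace $I$ by $I\cup I'$.
> 3. Return $\theta_j$, where $j\in I$ has probability proportional to $w_j=e^{-H(z_j)}\kappa(k\mid\theta_j)$.

The algorithm is not told the hierarchical structure of the target. It differs from Algorithm 7 of [4] in three ways:

- The level comes from local derivatives instead of a search over energy errors. It enters the weights instead of an accept step, and the energy gap only limits the doubling.
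- All fine iterates are candidates for the next state.
- A cap on the duration replaces the fixed maximum depth.

### 2.3 Initial point symmetry

The bits form a uniform 2-adic integer $B$. They define nested *blocks*, namely the intervals of length $2^m$ whose left endpoint is congruent to $-B$ modulo $2^m$. Moving the origin to $j$ replaces $(z,k,B)$ by $(z_j,k,B+j)$. This preserves the product of Lebesgue, counting and Haar measure, and $B+j$ is the sequence $B^*$ of [4].

Call a block *admissible* if it is valid and none of its proper sub-blocks is terminal. Sub-blocks of admissible blocks are admissible, and step 2 returns the largest admissible block containing $0$. Hence every point of an orbit generates the same orbit.

Let $\Pi$ denote averaging over the orbit with weights $w_j$. Under the joint law $\hat\mu(dz)\kappa(k\mid\theta)\,dB$, the expectation of $\phi\,\Pi\psi$ is proportional to
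$$
\sum_{k,j}\int \mathbb 1_{\{j\in I\}}\frac{w_0w_j}{\sum_{i\in I}w_i}\,\phi(z,k,B)\,\psi(z_j,k,B+j)\,dz\,dB .
$$
Moving the origin to $j$ shows that this is symmetric in $\phi$ and $\psi$. Since $\Pi^2=\Pi$, the operator $\Pi$ is an orthogonal projection, as observed for fixed step sizes in [1]. The transition kernel $P$ is therefore reversible and positive semidefinite. Its Dirichlet form is
$$
\mathcal E(f):=\tfrac12\mathbb E\big(f(\theta^*)-f(\theta)\big)^2=\mathbb E\big(f(\theta)-\Pi f\big)^2, \tag{1}
$$
where $\theta\sim\mu$ and $\theta^*$ is the next state. We write $\mathrm{Gap}=\inf_f\mathcal E(f)/\mathrm{Var}_\mu(f)$. By positivity, $n$ transitions multiply the $\chi^2$-divergence from $\mu$ by at most $e^{-2n\,\mathrm{Gap}}$.

## 3 Neal's funnel

### 3.1 Target distribution

Let $\theta=(\omega,x)\in\mathbb R\times\mathbb R^d$ with $d\ge3$. Let $\omega$ have density proportional to $e^{-V}$ and variance $\sigma^2$. Given $\omega$, the coordinates of $x$ are independent centered normals of variance $e^\omega$. Thus
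$$
U(\omega,x)=V(\omega)+\tfrac d2\omega+\tfrac12e^{-\omega}|x|^2. \tag{2}
$$
Throughout, $V$ is smooth and
$$
V(0)=V'(0)=0,\qquad0\le V''\le1,\qquad|V^{(m)}|\le m!\quad(m\ge3).
$$
Then $|V'(\omega)|\le|\omega|$ and $\mathbb E\,V'^2=\mathbb E\,V''\le1$, so $\sigma\ge1$ by the Cramér–Rao inequality. Neal's funnel is $V=\omega^2/(2\sigma^2)$. A half-Cauchy prior on the scale $e^{\omega/2}$ gives $V=\log\cosh(\omega/2)$.

### 3.2 Convergence with step-size adaptation

**Theorem 1.** *There is $c>0$, depending only on $\gamma$, such that Algorithm 1 applied to (2) satisfies*
$$
\frac c{d\sigma^2}\le\mathrm{Gap}\le\frac{12}{d\sigma^2}.
$$
*On Neal's funnel, the mean number of leapfrog steps in a stationary transition is at most $Cd^5\sigma^8e^{(1+\gamma)^2\sigma^2/8}$, with $C$ universal.*

### 3.3 Optimality

A *leapfrog sampler* draws a standard normal momentum, takes $N$ leapfrog steps $z_0\to\dots\to z_N$, and possibly flips the final momentum. The number and the signed sizes of the steps may be chosen in any way. We require only that this move preserve $\hat\mu$ and that the position chain be reversible. HMC, NUTS, Algorithm 7 of [4] and WALNUTS [3], with unit mass matrix, are examples.

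Such a sampler has *tolerance* $\Delta$ if $H(z_j)\le H(z_0)+\Delta$ for all $j\le N$. It is *stable* if each step size $\tau$ satisfies $\tau^2\|\nabla^2U\|\le4$ where that step begins. Algorithm 1 is stable and has tolerance $1$.

**Theorem 2.** *(a) Every leapfrog sampler for (2) has $\mathrm{Gap}\le12/(d\sigma^2)$.*

*(b) On Neal's funnel, every stable leapfrog sampler with tolerance $\Delta\ge0$ satisfies*
$$
\frac{1+\mathbb EN}{\mathrm{Gap}}\ge\frac{c\,e^{\sigma^2/8}}{\sigma(d\sigma^2+\Delta)}
$$
*in stationarity, with $c>0$ universal.*

Part (a) makes precise a limitation of Euclidean HMC that Betancourt and Girolami [2] described heuristically. Part (b) and Theorem 1 identify the price of the funnel. For fixed $d$ and $\Delta\ge1$, the least cost of one relaxation time in this class is $e^{(1/8+o(1))\sigma^2}$ as $\sigma\to\infty$.

### 3.4 Pathologies without the two grids

**Theorem 3.** *Consider the target (2).*

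*(a) A leapfrog sampler with finite tolerance whose steps all have size $\pm\tau$, for a fixed $\tau\in(0,1]$, has $\mathrm{Gap}=0$.*

*(b) If Algorithm 1 is changed so that every interval with a U-turn is terminal, as in standard NUTS, then $\mathrm{Gap}\le Ce^{-cd}$, with $c,C>0$ universal.*

The failure in (b) is not caused by discretization error. In the neck, the fast oscillation of $x$ triggers a U-turn before $\omega$ has moved. Oberdörster [18] found a related trapping effect for two-scale Gaussians. The coarse grid removes it.

## 4 Hierarchical posteriors

Rotational symmetry gives the sharp rate in Theorem 1, but geometric convergence does not depend on it.

**Theorem 4.** *Add to (2) a negative log-likelihood $\ell(x)$ that is smooth and strongly convex, with bounded derivatives of each order $m\ge2$. Then Algorithm 1 has $\mathrm{Gap}>0$. If $V$ is quadratic, the mean cost of a stationary transition is finite.*

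This covers the centered normal random-effects model with known mean and arbitrary known observation variances.

**Remark.** Theorems 1 and 4 concern Algorithm 1. We do not prove a gap for the energy-error search of [4]. Our step-size rule is conservative, and the powers of $d$ and $\sigma$ in the cost are not optimized. For the half-Cauchy prior we obtain the gap, but no finite bound on the mean cost.

## Appendix A. Spectral gap on the funnel

### A.1 Notation

Constants in $\lesssim$ and $\asymp$ depend only on $\gamma$ and on any subscripts. We use a small constant $\eta$ depending only on $\gamma$. Constants in $O(\cdot)$ never depend on $\eta$; once $\eta$ is fixed, those in $\lesssim$ may. By density it suffices to treat bounded $f$.

Write $\rho=(p,\rho_x)$ and
$$
r=|x|,\qquad s=e^{-\omega}r^2,\qquad v=\rho_x\cdot x/r,\qquad q=|\rho_x|^2-v^2 .
$$
Under $\hat\mu$, the variables $\omega,s,p,v,q$ are independent, with $s\sim\chi^2_d$ and $q\sim\chi^2_{d-1}$. Kicks and drifts both conserve the squared angular momentum $r^2q$.

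Let $\xi=(\omega,r)$, and call $f$ *radial* if it depends only on $\xi$. The law of $\xi$ has density $\nu\propto e^{-V}s^{d/2}e^{-s/2}/r$. Define
$$
F=-\partial_\omega U=\tfrac{s-d}2-V',\qquad\alpha=\sqrt{d+s}+|F|,\qquad\beta=\sqrt d+|s-d|,
$$
$$
\lambda=\alpha+\beta/r,\qquad L=1/\alpha+r/\beta .
$$
The natural scales of $\omega$ and $r$ are $1/\alpha$ and $r/\beta$. Thus $1/\lambda$ is the fast time scale and $L$ the slow one. Note that $\sqrt{d+s}\le\sqrt2\beta$ and $d+s\le2\sqrt d\,\beta$. Differentiating (2) gives
$$
A\asymp\alpha+\sqrt{1+s}\,e^{-\omega/2},\qquad\|\nabla^iU\|\lesssim_i1+s+e^{-\omega}\lesssim\min(A^2,\lambda^2)\quad(i\ge2). \tag{3}
$$
Hence $|\nabla A^2|\lesssim A^3$, so $1/A$ is Lipschitz with a universal constant. Since $\beta\le2d+s$ and $s/r\le A$, for $\varepsilon_0\in(0,1]$ we also have
$$
\delta(\theta)\sqrt d\,\lambda\lesssim1/\varepsilon_0\qquad\text{wherever }rA\ge\varepsilon_0. \tag{4}
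$$

The *box* of radius $K$ about $\xi$ is
$$
Q_K(\xi)=\{\xi':\ \alpha(\xi)|\omega'-\omega|\le K,\ \ \beta(\xi)|\log(r'/r)|\le K\}.
$$
In this box $|\log(s'/s)|\lesssim K/\sqrt{d+s}$, so
$$
|s'-s|+|F'-F|\le CKe^{CK}\sqrt{d+s}. \tag{5}
$$
Moreover $\nabla\log\nu=(F,(d-1-s)/r)$. It follows that each of $r,s,\alpha,\beta,\lambda,L,\nu,A,\delta$ varies by at most a factor $C_K$ on $Q_K(\xi)$. We call this property *comparability*.

The *scaled length* of a path is $\int(\alpha|d\omega|+\beta|dr|/r)$. Leaving $Q_1(\xi)$ from $\xi$ requires scaled length $\gtrsim1$. So a path of bounded scaled length stays in a box of bounded radius. Let $D$ be the length metric with line element $\lambda|d\xi|$, which dominates the scaled line element.

The *floor* of the funnel is the curve
$$
\Gamma=\{s=s_*(\omega)\},\qquad s_*=d+2\max(V',0).
$$
In terms of $y=2\log r$, it is the graph of a function $Y(\omega)$ with $1\le Y'\le2$. The *tube* of radius $K$ is $\mathcal T_K=\bigcup_{\zeta\in\Gamma}Q_K(\zeta)$.

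### A.2 Proof of Theorem 1

The theorem follows from three lemmas, which are proved in Section A.4.

**Lemma 5.** *There is a constant $K_0$ such that every radial $f$ satisfies $\int f^2d\nu\lesssim\mathcal E(f)+\int_{\mathcal T_{K_0}}f^2d\nu$.*

**Lemma 6.** *Every radial $f$ satisfies $\inf_{c\in\mathbb R}\int_{\mathcal T_{K_0}}(f-c)^2d\nu\lesssim d\sigma^2\mathcal E(f)$.*

**Lemma 7.** *There is a set $\Sigma$ with $\nu(\Sigma)\gtrsim1$ such that $\int_{\{\xi\in\Sigma\}}f^2d\mu\lesssim\mathcal E(f)$ whenever $\mathbb E[f\mid\xi]=0$.*

*Proof of Theorem 1.* Lemma 5, applied to $f-c$, and Lemma 6 give $\mathrm{Var}(f)\lesssim d\sigma^2\mathcal E(f)$ for radial $f$.

In general, write $f=f_0+f_1$ with $f_0=\mathbb E[f\mid\xi]$. The kernel commutes with rotations of $x$, so $\mathcal E(f)=\mathcal E(f_0)+\mathcal E(f_1)$. Let $\phi=\mathbb E[f_1^2\mid\xi]^{1/2}$. Applying a common uniform rotation to $(\theta,\theta^*)$ and using the triangle inequality in $L^2$ gives $\mathcal E(\phi)\le\mathcal E(f_1)$. By the radial case and Lemma 7,
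$$
\int f_1^2\,d\mu=\int\phi^2d\nu\lesssim\mathrm{Var}(\phi)+\int_\Sigma\phi^2d\nu\lesssim d\sigma^2\mathcal E(f_1).
$$
This proves the lower bound on the gap. The upper bound is Theorem 2(a).

An interval containing $0$ is extended only if its duration is below $1+|\theta|$. So a transition takes at most $2(1+|\theta|)/\delta_k$ steps. Since $\mathbb E[1/\delta_k\mid\theta]\le3/\delta(\theta)$, its mean cost given $\theta$ is at most
$$
6d^2\big(A(\theta)(1+|\theta|)\big)^{1+\gamma}. \tag{6}
$$
By (3), $A(1+|\theta|)\le C(d+s)^{3/2}(1+|\omega|)^2e^{|\omega|/2}$. Integrating over the independent variables $s$ and $\omega$ gives the stated cost. ∎

### A.3 Lemmas related to leapfrog arcs

A *family of arcs* consists of a set $G$ of phase points, a positive function $T(\theta)$, and a number $\varepsilon\in(0,1]$. For $z\in G$, let $\tau$ be the largest $\delta_k\le\varepsilon\delta(\theta)$. Put $n=\lfloor T(\theta)/\tau\rfloor$ and $z_j=\Phi_\tau^j(z)$. The family is *regular* if, for every $z\in G$:

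- $n\ge2$, and $[-4n:4n]$ is valid and has no terminal subinterval;
- $T(\theta_j)\asymp T(\theta)$ and $\delta(\theta_j)\asymp\delta(\theta)$ for $1\le j\le n$.

**Lemma 8.** *For a regular family, every $\psi\ge0$ and every $f$ satisfy*
$$
\int_G\frac1n\sum_{j=1}^n\psi(z_j)\,d\hat\mu\lesssim\int\psi\,d\hat\mu,\qquad
\int_G\frac1n\sum_{j=1}^n\big(f(\theta_j)-f(\theta)\big)^2d\hat\mu\lesssim\varepsilon^{-2}\mathcal E(f).
$$

*Proof.* Allow $\psi$ to depend on the level $k$. For fixed $k$ and $j$, substitute $z'=z_j$. This preserves volume and changes $H$ by at most $1$.

Given $z'$, only levels with $\delta_k\asymp\varepsilon\delta(\theta')$ and $\delta_k\le\delta(\theta')$ occur. They form a set $\mathcal K(\theta')$ of bounded size, on which $\kappa(k\mid\theta')\gtrsim\varepsilon^2$. For each such level, every arc reaching $z'$ has $n\asymp T(\theta')/\delta_k$. So the weights $\mathbb 1_{\{j\le n\}}/n$ have a bounded sum over $j$. Hence
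$$
\int_G\frac1n\sum_{j=1}^n\psi(z_j,k)\,d\hat\mu\lesssim\int\sum_{k\in\mathcal K(\theta')}\psi(z',k)\,d\hat\mu(z'). \tag{7}
$$
This gives the first claim.

For the second, take $\psi(z,k)=\int(f(\theta)-\Pi f)^2dB$, and choose $m$ with $2n\le2^m<4n$. The block of length $2^m$ containing $0$ is admissible. It contains a given $j\in[1:n]$ with probability at least $1/2$, and then $z$ and $z_j$ have the same orbit average. Therefore
$$
(f(\theta_j)-f(\theta))^2\le4\psi(z,k)+4\psi(z_j,k).
$$
Now apply (7), the bound $\kappa\gtrsim\varepsilon^2$, and (1). ∎

**Lemma 9.** *Let $\tau\le\varepsilon\delta(\theta_0)$ with $\varepsilon$ small, and let $n\tau\lesssim1+|\theta_0|$. If $|\rho_j|\lesssim\sqrt d$ and $A(\theta_j)\asymp A(\theta_0)$ for $0\le j<n$, then $H(z_n)-H(z_0)=O(\varepsilon^2)$. The same holds backward in time.*

*Proof.* We use the following standard result of backward error analysis [9, Chapter IX]. For each $m\ge2$ there is a truncated modified Hamiltonian $H_m$ such that
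$$
|H_m-H|\le C\tau^2,\qquad|H_m\circ\Phi_\tau-H_m|\le C\tau^{m+1}\qquad(\tau\le1/C).
$$
At a given point, $C$ depends only on $m$, the dimension, a bound on the momentum, and bounds on finitely many derivatives of the force in a ball of fixed radius.

The iterates $x_j$ stay in a plane containing $x$ and $\rho_x$, so we may work in dimension three. Let $A_0=A(\theta_0)$ and $\Lambda=A_0(1+|\theta_0|)$. Measure position in units of $1/A_0$, momentum in units of $\sqrt d$, and energy in units of $d$. By (3) and the Lipschitz property of $1/A$, the required bounds then hold uniformly along the path. The rescaled step is $\tilde\tau=\tau\sqrt dA_0\le\varepsilon d^{-3/2}\Lambda^{-\gamma}$, and $n\lesssim\sqrt d\,\Lambda/\tilde\tau$. With $m=\lceil2/\gamma\rceil$, telescoping gives
$$
|H(z_n)-H(z_0)|\lesssim d\big(\tilde\tau^2+\sqrt d\,\Lambda\tilde\tau^m\big)\lesssim\varepsilon^2 .\qquad∎
$$

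**Lemma 10.** *Let $|q_0-d|\le\sqrt d$, and join the leapfrog iterates by their drifts. As long as $\xi$ stays in $Q_1(\xi_0)$, we have $q\asymp d$ and*
$$
p_j-p_0=O(\alpha_0\tau|j|),\qquad v_j-v_0=O(\beta_0\tau|j|/r_0).
$$
*During a step leaving $z_j$, we have $(\dot\omega,\dot r)=(p_j,v_j)+O(\tau\sqrt d\,\lambda_0)$. The direction of $x$ turns at the rate $\sqrt q/r\asymp\sqrt d/r_0$.*

*Proof.* A kick adds $\frac\tau2(F,-s/r)$ to $(p,v)$. During a drift, $\dot\omega=p$, $\dot r=v$ and $\dot v=q/r$. In the box, $F=O(\alpha_0)$ and $q=q_0r_0^2/r^2=d+O(\sqrt d)$. For any two points of the box,
$$
\Big|\frac qr-\frac{s'}{r'}\Big|\le\frac{|q-s'|}r+s'\Big|\frac1r-\frac1{r'}\Big|\lesssim\frac{\beta_0}{r_0}+\frac{s_0}{\beta_0r_0}\lesssim\frac{\beta_0}{r_0}.
$$
This bounds the change of $v$ over a full step. Within a step, use $(q+s)/r\lesssim\sqrt d\,\beta_0/r_0$. ∎

The next lemma is a pointwise inequality of the type introduced by Hajłasz [10].

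**Lemma 11.** *For radial $f$ and $K>0$ there is a function $R_K\ge0$ such that*
$$
(f(\xi)-f(\xi'))^2\le R_K(\xi)+R_K(\xi')\qquad\text{whenever }D(\xi,\xi')\le K,
$$
*and $\int_{\{rA\ge\varepsilon_0\}}R_K\,d\nu\lesssim_{K,\varepsilon_0}\mathcal E(f)$ for every $\varepsilon_0\in(0,1]$.*

*Proof.* Define the *short arcs* by
$$
G=\{rA\ge\varepsilon_0,\ p^2+v^2\le1,\ |q-d|\le\sqrt d\},\qquad T=\eta/\lambda .
$$
By (4), we can take $\varepsilon$ so small that $\tau\sqrt d\lambda\le\eta^2$. Lemma 10 and induction show that, for times $|t|\le4T$, the path stays in $Q_1(\xi)$ and has velocity $(p,v)+O(\eta)$. Lemma 9 and comparability give validity. No subinterval is terminal, because $9T<d^{-1/2}\le h\le1$. So the family is regular.

The derivative $M_j=\partial\theta_j/\partial\rho$ satisfies
$$
M_j=j\tau\,\mathrm{Id}-\tau^2\sum_{0<i<j}(j-i)\nabla^2U(\theta_i)M_i .
$$
By (3) and induction, $M_j=j\tau(\mathrm{Id}+O(\eta^2))$ for $j\le n$. Also, $x$ turns through an angle $O(\eta)$. Hence, for fixed tangential momentum, the map $(p,v)\mapsto(\xi_j-\xi)/(j\tau)$ is within $O(\eta)$ of the identity in $C^1$ on the unit disc. It is injective with Jacobian at most $2$, and its image contains the disc of radius $1/2$.

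Let $R(\xi)$ be the average of $(f(\xi')-f(\xi))^2$ over $|\xi'-\xi|\le\eta/(8\lambda)$. Change variables in the terms $n/2\le j\le n$ of Lemma 8. This gives
$$
\int_{\{rA\ge\varepsilon_0\}}R\,d\nu\lesssim_{\varepsilon_0}\mathcal E(f). \tag{8}
$$

If $D(\xi,\xi')\le K$, join the two points by a chain of at least two and at most $C_K$ links, each of length at most $c\eta/\lambda$. Replace each interior point by an independent uniform point of the disc of radius $c\eta/\lambda$ about it. Averaging over one end of a link bounds its squared increment by a multiple of $R$ at the other end. The pointwise claim follows with
$$
R_K(\xi)=C_K\Big(R(\xi)+\lambda(\xi)^2\int_{D(\xi,\xi'')\le K+2}R(\xi'')\,d\xi''\Big).
$$
The domain of this integral has area $\lesssim_K\lambda^{-2}$. So the integral claim follows from Fubini's theorem, comparability, and (8) with a smaller $\varepsilon_0$. ∎

### A.4 Lemmas related to the floor

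*Proof of Lemma 5.*

**Step 1: leaving the axis.** Take
$$
G=\{rA<\varepsilon_0,\ |\rho|\le2\sqrt d,\ |\rho_x|\ge\sqrt d/2\},\qquad T=\eta/(\sqrt dA).
$$
The condition on $\rho$ has probability $\gtrsim1$. Since $1/A$ is Lipschitz, for $|t|\le4T$ the stiffness changes by at most a factor $2$ and the momentum by $O(\eta)$. By Lemma 9 and $9T<h$, the family is regular for an $\varepsilon$ independent of $\varepsilon_0$.

If $\varepsilon_0$ is small and $n/2\le j\le n$, then $r_j\gtrsim1/A(\theta)$. Hence $q_j=qr^2/r_j^2\le Cd\varepsilon_0^2$. The event $\{q\le Cd\varepsilon_0^2\}$ is independent of $\theta$ under $\hat\mu$. Its probability is $\lesssim\varepsilon_0^2$, by the bound $\mathbb P(\chi^2_m\le tm)\le(et)^{m/2}$. Apply both parts of Lemma 8, with $\psi=f^2\mathbb 1_{\{q\le Cd\varepsilon_0^2\}}$, to obtain
$$
\int_{\{rA<\varepsilon_0\}}f^2d\nu\le C\mathcal E(f)+C\varepsilon_0^2\int f^2d\nu .
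$$
Fix $\varepsilon_0$ so that the last coefficient is at most $1/4$.

**Step 2: descent.** In the coordinates $(\omega,y)$, the density of $\nu$ is proportional to $e^{-W}$, where $W=V+(s-d\log s)/2$. This function is convex, with $\partial_yW=(s-d)/2$ and $\partial_\omega W=-F$.

From $\xi$, move downhill in $y$ if $r\alpha\le\beta$ at $\xi$, and downhill in $\omega$ otherwise. Stop when $W$ has dropped by $3$, or earlier on reaching a *flat* point. Flat means $|s-d|\le\sqrt d/2$ for a move in $y$, and $|F|\le\sqrt{d+s}/8$ for a move in $\omega$. Call the endpoint $\Psi(\xi)$.

Before stopping, the slope is $\gtrsim\beta$ in the first case and $\gtrsim\alpha$ in the second. So the move has bounded scaled length, and $r\alpha/\beta$ changes by a bounded factor. By the choice of direction, $D(\xi,\Psi\xi)\lesssim1$.

Let $X$ be the set of points with $rA\ge\varepsilon_0$ that achieve the full drop. On each line, and on each side of the minimum of $W$, the map $\Psi|_X$ is injective. By convexity its derivative $W'(\xi)/W'(\Psi\xi)$ is at least $1$. Counting both directions, the image of $\nu|_X$ is therefore at most $2e^{-3}\nu$. Since $rA\gtrsim\varepsilon_0$ on $\Psi(X)$, Lemma 11 gives
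$$
\int_Xf^2d\nu\le2\int_X(f-f\circ\Psi)^2d\nu+4e^{-3}\int f^2d\nu\le C\mathcal E(f)+\tfrac14\int f^2d\nu .
$$

**Step 3: flat points.** It remains to show that every flat endpoint is joined to $\Gamma$ by a path of bounded scaled length. All quantities below are evaluated at that endpoint.

After a move in $y$, we have $s\asymp d$ and $r\alpha\lesssim\beta\asymp\sqrt d$. So $r\lesssim1$, and $\omega$ and $V'$ are bounded above. Thus $|y-Y(\omega)|=|\log(s/s_*)|\lesssim1/\beta$, as required.

After a move in $\omega$, we have $\alpha\asymp\sqrt{d+s}$ and $r\alpha\gtrsim\beta$, so $r\gtrsim1$. There are two cases.

- If $\omega\ge0$, then $|s-s_*|=2|F|\le\sqrt{d+s}/4$.
- If $\omega<0$, then $s\ge r^2\gtrsim1$ and $|V'|\le|\omega|\le\log s+C$. Hence $|s-d|\le2|F|+2|V'|\lesssim\sqrt{d+s}$, and so $|s-d|\lesssim\sqrt d$.

In both cases $|y-Y(\omega)|\lesssim1/\alpha$. As $Y'\ge1$, changing $\omega$ by $O(1/\alpha)$ reaches $\Gamma$. ∎

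*Proof of Lemma 6.*

**Step 1: geometry of the floor.** Put $u(\xi)=\omega+r$, and let $\zeta(u)$ be the point of $\Gamma$ with this value of $u\in\mathbb R$. Write $L(u)=L(\zeta(u))$ and $\lambda(u)=\lambda(\zeta(u))$. On $\Gamma$ we have $F=\max(-V',0)$ and $r^2=s_*e^\omega$.

- Where $r\le1$, we have $s_*=d$ and $r|V'|\le\sqrt d\,|\omega|e^{\omega/2}\le\sqrt d$. So $\alpha\asymp\sqrt d+|V'|\lesssim\beta/r$.
- Where $r\ge1$, we have $F\le\log d$ and $V'\le r$. So $\alpha\asymp\sqrt{s_*}\gtrsim\beta/r$ and $\beta\asymp\sqrt d+|V'|$.

In both cases,
$$
\alpha+\beta\asymp\sqrt d+|V'|,\qquad\lambda\asymp\sqrt{s_*}\,\frac{1+r}r,\qquad L\asymp\frac{1+r}{\sqrt d+|V'|},\qquad\frac{du}{d\omega}\asymp1+r. \tag{9}
$$
As $Y'\le2$, floor points whose $\omega$-coordinates differ by $O(L/(1+r))$ lie in a common bounded box. Since $r$ increases along $\Gamma$, this applies to $\zeta(u)$ and $\zeta(u')$ when $u\le u'\le u+L(u)$.

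We also claim that
$$
D\big(\xi,\zeta(u(\xi))\big)\lesssim_K1\qquad\text{for }\xi\in\mathcal T_K. \tag{10}
$$
Suppose $\xi\in Q_K(\zeta(u'))$. The point $\zeta(u(\xi))$ lies between the two projections of $\xi$ onto $\Gamma$ along the coordinate axes. Their $\omega$-coordinates are within $C_K$ of that of $\zeta(u')$, so $1+r$ varies by a bounded factor on this part of $\Gamma$. Since $|u(\xi)-u'|\lesssim_KL(u')$, the point $\zeta(u(\xi))$ lies in a bounded box about $\zeta(u')$. Two points of such a box with equal $u$ satisfy $|\Delta\omega|=|\Delta r|\lesssim_K\min(1/\alpha,r/\beta)\asymp1/\lambda$. This proves (10).

**Step 2: mass along the floor.** Let $m(u)=\nu(\zeta(u))/\lambda(u)$. By (10), the $u$-marginal of $\nu$ restricted to $\mathcal T_{K_0}$ has density $\lesssim m$. By (9), up to the normalizing constant of $\nu$,
$$
m(u)\,du\asymp e^{-V(\omega)}\,s_*^{(d-1)/2}e^{-s_*/2}\,d\omega. \tag{11}
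$$
The factor involving $s_*$ is constant for $\omega\le0$ and nonincreasing for $\omega\ge0$.

By convexity, the integral of $e^{-V}$ beyond $\omega$, on the side away from $0$, is at most $e^{-V(\omega)}\min(\int e^{-V},1/|V'(\omega)|)$. Moreover $\int e^{-V}\le\sqrt{12}\,\sigma$, because a density with variance $\sigma^2$ has supremum at least $1/(\sqrt{12}\,\sigma)$. Finally, $\min(\sigma,1/|V'|)\le2\sigma\sqrt d/(\sqrt d+|V'|)$. Together with (9), these bounds give
$$
\int_{\text{beyond }u}m\ \lesssim\ \sigma\sqrt d\,L(u)\,m(u). \tag{12}
$$

**Step 3: long arcs.** Let $S(u)$ be the segment of points with $u(\xi)=u$ and $|\xi-\zeta(u)|\le\eta^2/\lambda(u)$. Choose $r_1=r_1(\eta)>1$ so that $F\le\eta\alpha$ on $\Gamma\cap\{r\ge r_1\}$. This is possible because there either $F=0$, or $F\le\log d$ and $d\ge r_1^2$.

Say that $u$ is in the *neck* if $r\le1$ at $\zeta(u)$, and in the *mouth* if $r\ge r_1$. In the neck we call $(\omega,p)$ slow and $(r,v)$ fast. In the mouth the roles are exchanged.

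The *long arcs* start from $\xi_0\in S(u)$, with $u$ in the neck or the mouth. The slow momentum lies in $[1,2]$, the fast momentum lies in $[-\eta,\eta]$, and $|q_0-d|\le\eta\sqrt d$. These conditions on the momentum have probability $\gtrsim1$. Take $T=\eta^2L$. Since $rA\ge s\gtrsim1$, by (4) we can choose $\varepsilon\le\eta$ with $\tau\sqrt d\lambda\le\eta^3$.

Along an arc,
$$
H=U_{\rm eff}(\xi)+\tfrac12(p^2+v^2),\qquad U_{\rm eff}=V+\tfrac d2\omega+\tfrac12(s+q),\qquad q=q_0r_0^2/r^2.
$$
In the coordinates $a_1=\alpha_0(\omega-\omega_0)$ and $a_2=\beta_0\log(r/r_0)$,
$$
\partial_1U_{\rm eff}=-\frac F{\alpha_0},\qquad\partial_2U_{\rm eff}=\frac{s-q}{\beta_0},\qquad\partial_1^2U_{\rm eff}\ge\frac s{2\alpha_0^2},\qquad\partial_2^2U_{\rm eff}\ge\frac{2s}{\beta_0^2}.
$$
Both first derivatives are $O(1)$ on $Q_1(\xi_0)$. By (5) and the initial conditions, the fast first derivative is $O(\eta)$ at $\xi_0$. By Step 1, the fast second derivative is bounded below on the box. So there, with $c,C$ independent of $\eta$,
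$$
U_{\rm eff}(\xi)-U_{\rm eff}(\xi_0)\ge c\,a_{\rm fast}^2-C\eta|a_{\rm fast}|-C|a_{\rm slow}|. \tag{13}
$$

We now use induction over $|j|\le4n$. Suppose the path has stayed in $Q_1(\xi_0)$ with $|p|,|v|\le3$. Recall that $L\asymp1/\alpha$ in the neck and $L\asymp r/\beta$ in the mouth. By Lemma 10, the slow momentum has changed by $O(\eta^2)$, and $a_{\rm slow}=O(\eta^2)$. By Lemma 9, $H$ has changed by $O(\eta^2)$. Then (13) forces both $a_{\rm fast}$ and the fast momentum to be $O(\eta)$. So the next step also stays in the box, which closes the induction. In particular, $[-4n:4n]$ is valid for small $\varepsilon$.

In the neck, $9T<h$. In the mouth, $9T<\min_jr_j$, and it remains to exclude U-turns. There $v$ changes by $O(\eta^2)$, $\sqrt q$ changes by a factor $1+O(\eta^2)$, the direction of $x$ turns by $O(\eta^2)$, and $p=O(\eta)$. As $|\rho_0|\ge1$, all momenta at full and half steps lie within $O(\eta)|\rho_0|$ of $\rho_0$. Any two of them have a positive inner product. Since $\theta_b-\theta_a$ is a positive combination of half-step momenta, no subinterval has a U-turn.

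Hence the long arcs form a regular family. Along them, $u$ increases at a speed between $1/2$ and $3$.

**Step 4: a window inequality.** Take a large constant $K$. Let $g(u)$ and $\bar R(u)$ be the averages of $f$ and $R_K$ over $S(u)$. On the union of these segments, the $u$-marginal of $\nu$ has density $\asymp m$. Also $rA\gtrsim1$ on any fixed tube. By Lemma 11 and (10),
$$
\int\bar R\,m\,du+\int_{\mathcal T_{K_0}}\big(f(\xi)-g(u(\xi))\big)^2d\nu\lesssim\mathcal E(f). \tag{14}
$$

Let $J(u)=[u,u+c_1L(u)]$, with $c_1$ so small that every long arc from $S(u)$ crosses $J(u)$ by step $n$. If $u'$ is crossed during step $j$, then (10) puts $S(u')$ within bounded $D$-distance of $\xi_j$. Thus $(g(u')-f(\xi_j))^2\le\bar R(u')+R_K(\xi_j)$. Each step covers a fraction $\lesssim1/n$ of $J(u)$. Therefore
$$
\operatorname*{avg}_{J(u)}\,(g-g(u))^2\lesssim\bar R(u)+\operatorname*{avg}_{J(u)}\bar R+R_K(\xi_0)+\frac1n\sum_{j=1}^n\Big[(f(\xi_j)-f(\xi_0))^2+R_K(\xi_j)\Big].
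$$
Between the neck and the mouth, (9) gives $L\lambda\lesssim1$, so the first two terms on the right suffice. Integrate over the starting points, and use Lemma 8, Lemma 11, (14) and Fubini's theorem. The result is
$$
\int m(u)\operatorname*{avg}_{J(u)}\,(g-g(u))^2\,du\lesssim\mathcal E(f). \tag{15}
$$

**Step 5: a Hardy inequality.** This step is the usual discrete Hardy argument; compare [14]. Cut $\mathbb R$ into consecutive intervals $I_i$, $i\in\mathbb Z$, with $\int_{I_i}du/L=c_2$ and with $I_0$ beginning at $\omega=0$. If $c_2$ is small, then $I_{i+1}\subset J(u)$ and $|I_{i+1}|\asymp L(u)$ for every $u\in I_i$.

Let $g_i$ be the average of $g$ over $I_i$, and let $m_i=\int_{I_i}m$. Then $m_i\asymp m_{i+1}$. By Jensen's inequality and (15),
$$
\sum_i\int_{I_i}(g-g_{i+1})^2m\,du+\sum_im_i(g_{i+1}-g_i)^2\lesssim\mathcal E(f).
$$
Subtract a constant from $f$ so that $g_0=0$. By (12) and the Cauchy–Schwarz inequality,
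$$
\sum_{i\ge1}m_ig_i^2\le\sum_{i\ge1}|g_i^2-g_{i-1}^2|\sum_{j\ge i}m_j\lesssim\sigma\sqrt d\;\mathcal E(f)^{1/2}\Big(\sum_{i\ge1}m_ig_i^2\Big)^{1/2}.
$$
The sums are finite because $f$ is bounded, and negative indices are treated in the same way. Hence $\int g^2m\,du\lesssim d\sigma^2\mathcal E(f)$. Together with (14), this proves the lemma. ∎

*Proof of Lemma 7.* Let $\Sigma$ be the union of the segments $S(u)$ for which $|V'|\le2$ at $\zeta(u)$. There $s_*\in[d,d+4]$. By (11) and Stirling's formula, $\nu(\Sigma)\asymp\mathbb P(|V'|\le2)\ge3/4$.

From $\Sigma$, use long arcs in the mouth and short arcs elsewhere. In both cases $T\asymp r/\sqrt d$ by (9). So by Lemma 10, for $n/2\le j\le n$ the angle $\vartheta$ between $x$ and $x_j$ lies in $[c,1]$.

Condition on $(\xi,p,v,q)$. Then $\xi_j$ and $\vartheta$ are fixed, $x/r$ is uniform on the sphere, and it is rotated in a uniform tangent direction. Averaging over that direction multiplies spherical harmonics of degree $l$ by
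$$
\mathbb E(\cos\vartheta+iZ\sin\vartheta)^l,
$$
where $Z$ is one coordinate of a uniform point of $S^{d-2}$. This is the Funk–Hecke formula combined with Laplace's integral [16]. Since $\mathbb EZ^2\le1/2$, the multiplier has modulus at most $(1-\frac12\sin^2\vartheta)^{1/2}$ for all $l\ge1$.

Let $\phi=\mathbb E[f^2\mid\xi]^{1/2}$. The conditional mean of $(f(\theta_j)-f(\theta))^2$ is then at least
$$
\phi(\xi)^2+\phi(\xi_j)^2-2\big(1-\tfrac12\sin^2\vartheta\big)^{1/2}\phi(\xi)\phi(\xi_j)\ \ge\ \tfrac12\sin^2\vartheta\;\phi(\xi)^2 .
$$
Lemma 8 completes the proof. ∎

## Appendix B. Limits of leapfrog samplers

Constants in this appendix are universal unless stated otherwise.

### B.1 Proof of Theorem 2

(a) Take $f=\log r^2=\omega+\log s$, so that $\mathrm{Var}(f)\ge\sigma^2$. Conservation of $r^2q$ gives $f(\theta_N)-f(\theta_0)=\log q_0-\log q_N$. Both $q_0$ and $q_N$ have law $\chi^2_{d-1}$. Hence
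$$
\mathcal E(f)\le2\,\mathrm{Var}(\log q)=2\sum_{i\ge0}\Big(\frac{d-1}2+i\Big)^{-2}\le\frac8{d-1}\le\frac{12}d .
$$

(b) We may assume $\mathrm{Gap}\ge e^{-\sigma^2}$, since otherwise the claim is immediate. Let $f$ be the function of $\omega$ that equals $0$ below $-\sigma^2/2-1$, equals $1$ above $-\sigma^2/2$, and is linear in between. Then $\mathrm{Var}(f)\gtrsim e^{-\sigma^2/8}/\sigma$. By Gaussian and $\chi^2$ tail bounds, for $M=Cd\sigma^2$ with $C$ large,
$$
\mathbb P(H(z_0)>M)\le\tfrac12e^{-\sigma^2}\mathrm{Var}(f).
$$

Suppose $H(z_0)\le M$. The function $f$ can increase only in a step that begins at some $\omega<-\sigma^2/2$. At such a point, $s+|\rho|^2\le2(M+\Delta)+d|\omega|$, and stability gives $|\tau|\le2e^{\omega/2}$. The increment of $\omega$ therefore satisfies
$$
\tau p+\tfrac12\tau^2F\lesssim(M+\Delta+d|\omega|)\,e^{\omega/2}\lesssim(M+\Delta)\,e^{-\sigma^2/4}.
$$
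By reversibility and $0\le f\le1$,
$$
\mathrm{Gap}\cdot\mathrm{Var}(f)\le\mathbb E\big(f(\theta_N)-f(\theta_0)\big)_+\le C(M+\Delta)e^{-\sigma^2/4}\,\mathbb EN+\mathbb P(H(z_0)>M).
$$
The last term is at most half of the left side, and the claim follows. ∎

### B.2 Proof of Theorem 3

Indicator test functions show that $\mathrm{Gap}\le\limsup_i\mathbb P(\theta^*\notin S_i\mid\theta\in S_i)$ whenever $0<\mu(S_i)\to0$. We use sets $S_i$ defined by $\omega$ alone. Then $X=e^{-\omega/2}x$ and $\rho$ remain standard normal given $\theta\in S_i$. We take limits with $(X,\rho)$ fixed and apply dominated convergence. In these limits, constants may depend on all fixed quantities.

(a) Let $\omega\to-\infty$. After one step in either direction, $|x_{\pm1}|^2\asymp e^{-\omega}$ and $\omega-O(1)\le\omega_{\pm1}\le\omega/2+O(1)$. So $H(z_{\pm1})$ grows exponentially in $|\omega|$, while $H(z_0)=O(\omega^2)$. Eventually the tolerance forces $N=0$. Take $S_i=\{\omega\le-i\}$.

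(b) Define $\bar\omega_i$ by $2^{-i}h=\frac{3\pi}2e^{\bar\omega_i/2}$, and let $S_i=\{|\omega-\bar\omega_i|\le1/|\bar\omega_i|\}$. Since $|V'|\le|\omega|$, the density of $\omega$ varies by a bounded factor on $S_i$.

Measure time, $x$, and the displacement of $\omega$ in units of $e^{\bar\omega_i/2}$. As $i\to\infty$, the rescaled step size tends to zero, uniformly in $k\ge\tilde k$. The rescaled force converges, locally in $C^1$, to that of a free particle in $\omega$ and a unit harmonic oscillator in $x$. So on bounded time intervals the iterates converge to
$$
\big(pt,\ X\cos t+\rho_x\sin t\big).
$$

Consider the block containing $0$ that has duration $2^{-i}h$. Let $(X_+,\rho_+)$ be the oscillator's position and momentum at its right end. The position at its left end is $\rho_++o(1)$. So the rescaled U-turn product at the right end is
$$
\rho_+\cdot X_+-|\rho_+|^2+\tfrac{3\pi}2p^2+o(1).
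$$
With probability at least $1-Ce^{-cd}$, we have $p^2\le d/10$, and the Gram matrix of $(X,\rho_x)$ is within $d/8$ of $d\,\mathrm{Id}$ in operator norm. The oscillator preserves the latter property. The product is then at most $-3d/4+3\pi d/20+o(1)$, which is negative for large $i$.

The block is therefore terminal, and the orbit lies inside it. Hence $\omega$ moves by $O(e^{\bar\omega_i/2})$, which is negligible compared with the width of $S_i$. The limiting probability of leaving $S_i$ is at most $Ce^{-cd}$. ∎

## Appendix C. Spectral gap with a likelihood

*Proof of Theorem 4.* Constants may now depend on the whole target. We follow Appendix A directly in $\mathbb R^{d+1}$, with $s$ and $F$ as before. Put
$$
b=(1+e^{-\omega})^{1/2},\qquad w=b|x|,\qquad\alpha=1+\sqrt s+|F|,\qquad\beta=b(1+w).
$$
Then $\sqrt s\le w$ and $|\nabla_xU|\lesssim\beta$. By strong convexity, the radial derivative of $U$ in $x$ is $\gtrsim\beta$ where $w\ge K_1$, for $K_1$ large. Hence $A\asymp\alpha+\beta$. Derivatives of $U$ of each order at least two are $\lesssim A^2$, so $1/A$ is Lipschitz.

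Boxes are now given by $\alpha|\Delta\omega|\le K$ and $\beta|\Delta x|\le K$. On a box, $s$ and $F$ change by $\lesssim_K1+\sqrt s$. So $\alpha$, $\beta$, $1+w$, $\delta$ and the density of $\mu$ are comparable there. Lemma 8 is unchanged, and Lemma 9 holds without the reduction to a plane.

**Short arcs.** The family $G=\{|\rho|\le1\}$, $T=\eta/A$ is regular, since $1/A$ is Lipschitz. As before, $\rho\mapsto(\theta_j-\theta)/(j\tau)$ is within $O(\eta)$ of the identity in $C^1$. The proof of Lemma 11, with $A^{d+1}$ in place of $\lambda^2$, therefore applies to every bounded $f$. It gives the pointwise inequality for the metric $D$ with line element $A|d\theta|$, and $\int R_K\,d\mu\lesssim_K\mathcal E(f)$.

**Descent.** If $\alpha\le\beta$, move $x$ toward the origin until $U$ has dropped by $3$ or $w\le K_1$. Otherwise move $\omega$ downhill until $U$ has dropped by $3$ or $|F|\le(1+\sqrt s)/2$. The function $U$ is convex along these lines, with slope $\gtrsim\beta$ or $\gtrsim\alpha$ respectively. So both moves have bounded $D$-length, as in Lemma 5.

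An early stop implies $w\lesssim1$. This is clear for moves in $x$. At an early stop of a move in $\omega$, we have $1+\sqrt s\gtrsim b(1+w)$, so $b\lesssim1$ and $\omega$ is bounded below. If $\omega$ is large, then $\sqrt s\le e^{-\omega/2}w$ gives $w\lesssim1$. If $\omega$ is bounded, the bound on $|F|$ gives $s\lesssim1$, and again $w\lesssim1$. By comparability, the starting point also has $w\le C$.

Points with $w\le C$ and $\omega\ge C_1$, for a large $C_1$, can instead be moved in $\omega$ through the full drop. Along that move $F\le-1$ and $A\asymp|F|$, so its $D$-length is bounded.

For $K_1$ large, a full move in $x$ changes $|x|^{d-1}$ by at most a factor $2$. The image of $\mu$ under all full drops is thus at most $3e^{-3}\mu$. Since $6e^{-3}<1$, the argument of Lemma 5 gives
$$
\int f^2d\mu\lesssim\mathcal E(f)+\int_{\mathcal T}f^2d\mu,\qquad\mathcal T=\{w\le C,\ \omega\le C_1\}.
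$$

**Long arcs.** On $\mathcal T$ we have $A\asymp b$. So its cross-sections at fixed $\omega$ have bounded $D$-diameter, and its $\omega$-marginal has density $\asymp m:=e^{-V}$. Put $L=1/(1+|V'|)$ and $T=\eta L$. Start from $\omega\le C_1$, $w\le1$, $p\in[1,2]$ and $|\rho_x|\le1$.

While $|p|\le3$ and $|t|\le4T$, the quantity $V+d\omega/2$ changes by $O(\eta)$. Since $\ell$ is bounded below, Lemma 9 gives $s+|\rho|^2=O(1)$. Then $A\asymp b$ and $F=O(1/L)$, so $p$ changes by $O(\eta)$. This closes the induction. As $9T<h$ for small $\eta$, the family is regular, and $\omega$ increases at a speed between $1/2$ and $3$.

Finally, $\int_{-\infty}^\omega m\lesssim L(\omega)m(\omega)$ for $\omega\le C_1$, by the convexity bound preceding (12). These are all the inputs to Steps 4 and 5 in the proof of Lemma 6. Apply those steps with $u=\omega$ and $S(u)=\{w\le1\}$, on the half-line to the left of an interval $I_0$ beginning at $C_1$. They give $\inf_c\int_{\mathcal T}(f-c)^2d\mu\lesssim\mathcal E(f)$. Hence $\mathrm{Var}(f)\lesssim\mathcal E(f)$.

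The posterior density is bounded by a multiple of the funnel density. If $V$ is quadratic, then $A$ and $|\theta|$ have moments of all orders, so (6) has finite mean. ∎

## References

1. K. Balasubramanian. A profile-separation framework for quantitative convergence of No-U-Turn Samplers. arXiv:2608.06336, 2026.
2. M. Betancourt and M. Girolami. Hamiltonian Monte Carlo for hierarchical models. arXiv:1312.0906, 2013.
3. N. Bou-Rabee, B. Carpenter, T. S. Kleppe and S. Liu. The within-orbit adaptive leapfrog No-U-Turn Sampler. arXiv:2506.18746, 2025.
4. N. Bou-Rabee, B. Carpenter, T. S. Kleppe and M. Marsden. Incorporating local step-size adaptivity into the No-U-Turn Sampler using Gibbs self tuning. arXiv:2408.08259, 2024.
5. N. Bou-Rabee, B. Carpenter and M. Marsden. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253, 2024.
6. N. Bou-Rabee and S. Oberdörster. Mixing of the No-U-Turn Sampler and the geometry of Gaussian concentration. arXiv:2410.06978, 2024.
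7. A. Durmus, S. Gruffaz, M. Kailas, E. Saksman and M. Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460, 2023.
8. S. Gruffaz, K. Kim, F. Guehtar, H. Duval-Decaix and P. Trautmann. A theoretical comparison of No-U-Turn Sampler variants. arXiv:2603.18640, 2026.
9. E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*, 2nd edition. Springer, 2006.
10. P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis* 5, 1996. For chaining arguments, see also [11].
11. P. Hajłasz and P. Koskela. Sobolev met Poincaré. *Memoirs of the American Mathematical Society* 145, 2000.
12. M. D. Hoffman and A. Gelman. The No-U-Turn Sampler. *Journal of Machine Learning Research* 15, 2014.
13. S. Livingstone, M. Betancourt, S. Byrne and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli* 25, 2019.
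14. L. Miclo. An example of application of discrete Hardy's inequalities. *Markov Processes and Related Fields* 5, 1999.
15. C. Modi, A. Barnett and B. Carpenter. Delayed rejection Hamiltonian Monte Carlo for sampling multiscale distributions. arXiv:2110.00610, 2021.
16. C. Müller. *Spherical Harmonics*. Lecture Notes in Mathematics 17, Springer, 1966.
17. R. M. Neal. Slice sampling. *Annals of Statistics* 31, 2003.
18. S. Oberdörster. On accelerated mixing of the No-U-turn Sampler. arXiv:2507.13259, 2025.
19. J. H. Tran, T. S. Kleppe and N. Bou-Rabee. Locally adaptive step sizes for Hamiltonian Monte Carlo methods. arXiv:2610.16506, 2026.
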